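\documentclass[a4paper,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\ufp}{\operatorname{ufp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ul}{\underline}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tD}{\tilde D}

\title{Round-off Errors in the Three-Point Wave Scheme:\\
Exponential Growth and Overflow\\ at Very Small Courant Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boldo, Cl\'ement, Filli\^atre, Mayero, Melquiond, and Weis formally
verified a C program for the one-dimensional wave equation. They bounded
its round-off error at step $k$ by $78u(k+1)(k+2)$, where $u=2^{-53}$ is
the unit roundoff, provided that $k\le 7\,598\,581$. We show that no
polynomial bound holds for all $k$. Consider rounding to nearest with at
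least 53 bits, with unbounded exponents and loop counters, and exact
discrete solutions bounded by~1. The worst error within $k$ steps, over
all grids and all Courant numbers up to~1, lies between
$\cosh(k\sqrt u/2000)-1$ and $\cosh(10(k+2)\sqrt u)-1$. The lower bound
comes from an explicit execution, and it persists if each update is
computed exactly and rounded once. It uses a very small Courant number,
$2^{-30}$ in binary64, which the verified contract allows. At that Courant
number, and with a 64-bit time counter, a perturbation smaller than
$2^{-119}$ of the authors' test problem makes the program overflow within
$2^{45}$ steps. Whether this can happen at ordinary Courant numbers is
left open.
\end{abstract}

\noindent\textbf{Key-words:} acoustic wave equation, rounding error
analysis, lower bound, floating-point instability, overflow.

\section{Introduction}

A stable numerical scheme does not amplify perturbations exponentially, so
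one expects its round-off errors to accumulate polynomially. In
floating-point arithmetic, this expectation rests on a circular argument.
Local errors are small as long as the computed values are bounded, and the
computed values are bounded as long as the accumulated error is small. The
argument can be closed for a limited number of time steps only.

Beyond that limit, the standard model of floating-point arithmetic gives
exponential bounds. Such bounds may be artifacts, since the model lets an
adversary choose each error, whereas a processor rounds deterministically.
For an inner product of length $n$, the model gives a factor $(1+u)^n-1$,
where $u$ is the unit roundoff, yet the factor $nu$ is valid for every $n$
under rounding to nearest~\cite{JR13}. One may hope for a similar
improvement for stable linear schemes.

\paragraph{Our case study.}
We examine this question for the C program verified by Boldo et
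al.~\cite{BCF13}, which implements the three-point scheme for the
one-dimensional wave equation. Their round-off bound is $78u(k+1)(k+2)$ at
step $k$. The contract of the program allows every Courant number
$c\Delta t/\Delta x$ between $2^{-500}$ and $1-2^{-50}$. It also limits the
number of steps to $7\,598\,581$, about $0.08/\sqrt u$. This limit serves
to keep the computed values in $[-2,2]$. We ask what happens without it.

\paragraph{Results.}
Assume rounding to nearest with at least 53 bits, and unbounded exponents
and counters. Let $W(k)$ be the worst round-off error within $k$ steps,
over all grids and all Courant numbers up to 1, when the exact discrete
solution is bounded by 1. We prove that, for all $k$,
\begin{equation}\label{e:main}
\cosh\bigl(k\sqrt u/2000\bigr)-1\;\le\;W(k)\;\le\;
\cosh\bigl(10(k+2)\sqrt u\bigr)-1 .
\end{equation}
The quadratic bound is thus the first term of an exponential law, and
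$u^{-1/2}$ is the right order for its range of validity. Our contribution
is the lower bound. It also holds when each update is computed exactly and
rounded once, so a more accurate evaluation of the update does not help.

The instability needs little physical time. On $N$ space intervals, data
can be amplified by a factor exponential in $N$, at a rate independent of
the precision, before a wave has crossed one hundredth of the string. In
binary64, we obtain an overflow on the test problem of~\cite{BCF13}, with
initial errors smaller than $2^{-119}$. That execution meets every
precondition except the limit on the number of steps.

These results do not contradict the verified contract. All our examples
use a Courant number close to $\sqrt{u/128}$, which is $2^{-30}$ in
binary64, and larger amplifications require larger grids. The overflow
takes more steps than a 32-bit counter can hold.

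\paragraph{Method and tools.}
With such a small time step, the force exerted on a grid point is usually
below half a unit in the last place, and it is rounded away. It is felt
only when a neighbor is about a hundred times larger. That neighbor feels
nothing in return, so action and reaction are no longer equal. A point that
feels the force is pulled through zero and comes out with a speed
proportional to its former size. It then coasts until it is large enough to
pull the next point. We arrange three values so that they take these roles
in turn, each turn multiplying the scale by 16. The proofs are elementary
and use no computer. They have not been machine-checked.

\paragraph{State of the art.}
For computations with a fixed number of decimals, a bound proportional to
$(k+1)(k+2)$ goes back to Lowan~\cite{Low60}. The floating-point analysis
is due to Boldo~\cite{Bol09} and is part of the verification
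in~\cite{BCF13,BCF14}.

The closest work is that of Mezzarobba~\cite{Mez20}, who revisits this
analysis with generating series. For the scalar recurrence
$c_{n+1}=2c_n-c_{n-1}$, he also obtains a bound growing like
$(1+\sqrt u+O(u))^n$, and notes that it is sharp if the errors may be
chosen freely in the standard model~\cite[Section~9, Remark~13]{Mez20}. The
upper bound in~\eqref{e:main} combines his majorant argument with the
convolution formula of~\cite{BCF13}. Lemma~\ref{l:flight} below implies
that actual rounding does not reach this rate on positive nondecreasing
solutions of the scalar recurrence. Our example relies on the coupling
between grid points.

The loss of small increments is a well-known effect. Croci and
Giles~\cite{CG20} show that it makes solutions of the heat equation
stagnate, and Barad~\cite{Bar26} studies biases that grow when the time
step is reduced. It is also known that floating-point rounding can sustain
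large limit cycles in digital filters~\cite{Kan73}. We know of no earlier
proof that rounding to nearest can make the three-point scheme grow
exponentially under the CFL condition.

\paragraph{Outline.}
Section~\ref{s:scheme} fixes the scheme, the arithmetic, and the program.
Section~\ref{s:unstable} constructs the unstable execution.
Section~\ref{s:errors} proves~\eqref{e:main} and draws the consequences for
the total error and for overflow.

\section{Numerical Scheme and Program}\label{s:scheme}

\subsection{The Discrete Equations}

The string $[0,1]$ is cut into $N$ intervals of length $\Delta x=1/N$. The
time step is $\Delta t$, the propagation velocity is $c$, and
$a=(c\Delta t/\Delta x)^2\in(0,1]$. As in the program of~\cite{BCF13},
there is no source term and no initial velocity. With
$(\Lambda z)_i=az_{i-1}+2(1-a)z_i+az_{i+1}$, the scheme reads
\[
p^1=\tfrac12\Lambda p^0,\qquad p^{k+1}=\Lambda p^k-p^{k-1}\quad(k\ge1)
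\]
at the points $0<i<N$, and $p_0^k=p_N^k=0$. Equivalently, one applies it on
$\Z$ to the odd $2N$-periodic extension of $p^0$. After $k$ steps, the
Fourier mode of frequency $\xi$ has been multiplied by
\begin{equation}\label{e:mode}
\cos k\omega,\qquad\text{where }\sin(\omega/2)=\sqrt a\,\sin(\xi/2).
\end{equation}
In particular, the Euclidean norm of $p^k$ never exceeds that of $p^0$.

\subsection{Floating-Point Arithmetic}

We use radix 2 and a precision of $m\ge53$ bits, and we set
\[
u=2^{-m},\qquad h=\sqrt{2u}\le2^{-26}.
\]
Rounding to nearest, with ties to even, is denoted by $\fl$. It is odd and
nondecreasing, and $|\fl(x)-x|\le u|x|$. Except in
Section~\ref{s:overflow}, the exponent range is unbounded, so that $\fl$
commutes with multiplication by powers of two.

For $x\ne0$, let $\ufp(x)$ be the largest power of two not exceeding $|x|$.
If $g$ is a power of two, the floating-point numbers of $[g,2g]$ are the
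multiples of $2ug=h^2g$ in that interval. Hence a floating-point number
$w>0$ \emph{absorbs} small terms:
\begin{equation}\label{e:absorb}
-\tfrac u2\ufp(w)<F<u\ufp(w)\quad\Longrightarrow\quad\fl(w+F)=w .
\end{equation}

\subsection{Program}

The body of the main loop in~\cite{BCF13} is
\begin{verbatim}
    dp = p[i+1][k] - 2.*p[i][k] + p[i-1][k];
    p[i][k+1] = 2.*p[i][k] - p[i][k-1] + a*dp;
\end{verbatim}
and the first step uses \verb|p[i][1] = p[i][0] + 0.5*a*dp|. We regard the
floating-point coefficient $\ul a>0$ and the initial values as the inputs
of the loops, and we take the counters to be unbounded. The computed values
are $\ul p_i^k$, and the round-off error is $\Delta_i^k=\ul p_i^k-p_i^k$.

For any execution $z$, on the string or on $\Z$, put $z^{-1}=z^0$ and
\[
T_i^k=2z_i^k-z_i^{k-1},\qquad D_i^k=z_{i+1}^k-2z_i^k+z_{i-1}^k,\qquad
\dot z_i^k=(z_i^k-z_i^{k-1})/h .
\]
We call $\dot z$ the \emph{velocity}, and we say that $n$ steps have
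\emph{duration} $nh$. Indices are dropped when they are clear. An update has
the form
\begin{equation}\label{e:update}
z_i^{k+1}=\fl(S+F),\qquad S=\fl(T),\qquad
F=\fl\bigl(\ul a\,\fl(\fl(z_{i+1}^k-2z_i^k)+z_{i-1}^k)\bigr),
\end{equation}
with $F/2$ in place of $F$ in the sum when $k=0$. It changes the velocity
by $(z_i^{k+1}-T)/h$. We also consider the \emph{ideal variant}, in which
$S=T$ and $F=\ul aD$, so that only the stored value is rounded.

Write $F=\ul a\tD$. If $X$ bounds the absolute values of the three entries
of $D$, then the three roundings in $F$ give
$|\tD-D|\le(3+4+4+20u)uX$. We shall use
\begin{equation}\label{e:Dtilde}
|\tD-D|\le12uX .
\end{equation}

\section{An Unstable Execution}\label{s:unstable}

Throughout this section, we assume that
\begin{equation}\label{e:theta}
\ul a=u/\theta,\qquad126\le\theta\le130 .
\end{equation}
Thus $F=u\tD/\theta$. Sections~\ref{s:flight} to~\ref{s:reversal} apply
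both to the program and to its ideal variant.

\subsection{Free Flight}\label{s:flight}

A point that absorbs the force keeps an almost constant velocity, however
long it travels. The reason is that $T$ needs no rounding, except next to a
power of two.

\begin{lemma}\label{l:flight}
Consider one grid point. Suppose that $0<z^{k_0-1}\le z^{k_0}$ and that
\[
-\tfrac\theta2\ufp(z^l)<\tD^l<\theta\ufp(z^l)\qquad\text{for }k_0\le l<k.
\]
Then $z$ is nondecreasing from step $k_0$ to step $k$, and
$|\dot z^k-\dot z^{k_0}|\le4hz^k$. If $\dot z^{k_0}=0$, then $z$ is
constant over these steps.
\end{lemma}

\begin{proof}
Suppose that $0<z^{l-1}\le z^l$, so that $T^l\ge z^l$. Let $w_-$ and $w_+$
be $T^l$ rounded down and up. Then $z^l\le w_-\le S\le w_+$. Both $w_-$ and
$w_+$ absorb $F$ by~\eqref{e:absorb}. Since $\fl$ is nondecreasing,
$w_-\le z^{l+1}\le w_+$. This proves the first and last claims.

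Now $T^l$ is a multiple of $h^2\ufp(z^{l-1})$. If $T^l\le2\ufp(z^{l-1})$,
it is therefore a floating-point number, and $z^{l+1}=T^l$. Otherwise,
$g=\ufp(T^l)$ satisfies $z^{l-1}<g\le z^{l+1}$, and
$|z^{l+1}-T^l|\le h^2g$. By monotonicity, each power of two $g\le z^k$
arises in this way for at most two values of $l$. The total change of
velocity is thus at most $2h\sum g\le4hz^k$.
\end{proof}

\subsection{Initialization}

Let $q$ be the execution on $\Z$ whose initial values have period 6, with
\[
(q_{-1}^0,\;q_0^0,\;q_1^0,\;q_2^0,\;q_3^0,\;q_4^0)
=(272,\;1,\;-18,\;-272,\;-1,\;18).
\]
Since rounding is odd, $q_{i+3}^k=-q_i^k$ for all $i$ and $k$. There are
only three values to follow.

We divide the execution into stages $j=1,2,\dots$ In stage $j$, we divide
all quantities by $16^j$, which does not affect rounding, and we write
\[
C=16^{-j}q_{j-2},\qquad A=16^{-j}q_{j-1},\qquad B=16^{-j}q_j .
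\]
The values at the points $j-3,\dots,j+1$ are then $-B,C,A,B,-C$, so that
\[
D_C=A-2C-B,\qquad D_A=B-2A+C,\qquad D_B=A-2B-C .
\]
The triple $(A,B,C)$ of the next stage is $(B,-C,A)/16$.

During a stage, $A$ and $C$ are in free flight. When $A$ is near 140, it
pulls $B$ from below $-1$ up to $1$, where $B$ arrives with a velocity
near $\sqrt2$. We say that $q$ is \emph{ready for stage $j$} at a given
step if the following conditions hold at that step:
\begin{itemize}
\item[(H1)] $\frac1{16}\le A\le\frac17$, \ $1.34\le16\dot A\le1.42$, \ and
\ $\tD_A<\theta\ufp(A)$;
\item[(H2)] $-1.25\le B\le-1.03$ \ and \ $-0.00035\le\dot B\le0$;
\item[(H3)] either $C=17$ and $\dot C=0$, or $8.5\le C\le9.4$ and
$1.33\le256\,\dot C\le1.43$.
\end{itemize}

\begin{lemma}\label{l:init}
The execution $q$ is ready for stage $1$ at some step $k_1\le2/h$. Up to
that step, $q_{-1}=272$, $q_1=-18$, $1\le q_0\le2.1$, and
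$0\le\dot q_0\le1.42$.
\end{lemma}

\begin{proof}
While $1\le q_0\le2.1$, we have $|D_{\pm1}|\le525$, hence
$|\tD_{\pm1}|<8\theta\le\frac\theta2\ufp(q_{\pm1})$. So $q_{-1}$ and $q_1$
do not move. Then $D_0=254-2q_0$, and $u<F<3u$ at the point 0.

The first step gives $q_0^1\in\{1,1+h^2\}$. Each later step with $T<2$
gives $T+h^2$, and a step with $T\ge2$ gives a value at least 2. Therefore,
as long as $q_0<2$,
\[
q_0^k=1+\tfrac12n(n+1)h^2,\qquad\dot q_0^k=nh,\qquad n\in\{k-1,k\}.
\]
Let $k_1$ be the first step with $q_0\ge2$. Then $k_1\le2/h$. The last
update changes the velocity by at most $4h$, so $q_0^{k_1-1}\ge2-2h$ and
$q_0^{k_1}\le2+2h$. The formula above now gives
$|\dot q_0^{k_1}-\sqrt2|\le7h$. Moreover $\tD_0^{k_1}\le250.01<2\theta$.
This proves (H1). Finally, $B=-1.125$ and $C=17$, both with zero velocity.
\end{proof}

\subsection{Reversal of a Grid Point}\label{s:reversal}

\begin{lemma}\label{l:reversal}
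Suppose that $q$ is ready for stage $j$ at step $k_j$. Then there is a
first step $k_{j+1}>k_j$ at which $B\ge1$. At that step, $A\ge138$ and $q$
is ready for stage $j+1$. Moreover,
\[
1500\le(k_{j+1}-k_j)h\le1790 .
\]
From step $k_j$ to step $k_{j+1}$, we have $0<A\le150$, $|B|\le2$, and
$8.5\le C\le19.45$; all velocities are at most $1.5$ in absolute value; and
$\dot C\ge0$. If $\dot C=0$ at step $k_j$, then $C$ is constant over these
steps.
\end{lemma}

\begin{proof}
Let $k^*\le\infty$ be the first step after $k_j$ at which $A>149$ or
$B\ge1$. We prove by induction that, from step $k_j$ to step $k^*$,
\begin{equation}\label{e:vel}
0.0837\le\dot A\le0.0888,\qquad0\le\dot C\le0.00559,\qquad
-0.00035\le\dot B\le1.5,
\end{equation}
with $\dot C=0$ in the first case of (H3) and $\dot C\ge0.00519$ in the
second. This holds at step $k_j$. When we study an update below, we
assume~\eqref{e:vel} up to the current step.

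By~\eqref{e:vel}, $\dot C\le0.067\dot A$ and $\dot B\ge-0.0042\dot A$.
Summing these inequalities, we get
\begin{equation}\label{e:range}
\tfrac1{16}\le A\le150,\qquad8.5\le C\le19.45,\qquad-1.88\le B\le1.01 .
\end{equation}
Then~\eqref{e:Dtilde} gives $|\tD-D|\le900h^2$ at the three points. Since
$1800h<3\cdot10^{-5}$, it follows that
\begin{equation}\label{e:incr}
\tD_B^k-\tD_B^{k-1}=h(\sigma_k-2\dot B^k),\qquad0.078\le\sigma_k\le0.089 .
\end{equation}

\smallskip
\emph{Waiting.}
As long as $B^{k-1}$, $B^k$, and $T=T_B^k$ lie in $(-2,-1)$, they are
multiples of $h^2$. So $T$ is a floating-point number, whose neighbors are
$T\pm h^2$. If $-\theta<\tD_B<3\theta$, there are two possible outcomes.
Either $B^{k+1}=T$, which requires $\tD_B\le\theta$, or $B^{k+1}=T+h^2$,
which requires $\tD_B\ge\theta$. We call the latter a \emph{kick}. It
raises $\dot B$ by $h$.

At step $k_j$, we have $-18<\tD_B<0$. Until the first kick, $\dot B$ is
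constant and nonpositive, and by~\eqref{e:incr} $\tD_B$ increases at each
step by an amount between $0.078h$ and $0.09h$. Up to and including the
step of that kick, we thus have $\tD_B\le\theta+0.09h$, and
\begin{equation}\label{e:contact}
A=D_B+2B+C\le130.01-2.06+19.45=147.4 .
\end{equation}
Hence a first kick does occur, at a step $k'<k^*$, and
$\theta\le\tD_B^{k'}\le\theta+0.09h$.

\smallskip
\emph{Flight of $A$ and $C$.}
We check the hypothesis of Lemma~\ref{l:flight} at every step before $k^*$.
For $C$, we have $|\tD_C|\le153<4\theta\le\frac\theta2\ufp(C)$. When
$A\ge1$, we have
\[
|\tD_A|\le2A+22\le24A<48\ufp(A)<\tfrac\theta2\ufp(A).
\]
While $A<1$, \eqref{e:range} gives $\tD_A>0$ and $\tD_B<0$. So no kick has
occurred and $\dot B\le0$. Then $\dot B-2\dot A+\dot C<-0.16$, so $\tD_A$
decreases and remains below $\theta\ufp(A)$ by (H1).

By Lemma~\ref{l:flight}, $\dot A$ and $\dot C$ stay within
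$600h<9\cdot10^{-6}$ and $80h<2\cdot10^{-6}$ of their values at step $k_j$,
and $C$ is constant in the first case of (H3). This preserves the bounds on
$\dot A$ and $\dot C$. It remains to follow $B$ after step $k'$.

\smallskip
\emph{Bounce.}
Suppose that the steps $k',\dots,k'+n-1$ are all kicks. Then
$\dot B^{k'+l}=\dot B^{k'}+lh$ for $l\le n$, and~\eqref{e:incr} gives
\[
\tD_B^{k'+n}-\tD_B^{k'}=nh\bigl(\bar\sigma-(n+1)h\bigr),\qquad
0.078\le\bar\sigma\le0.09 .
\]
The right-hand side is less than $0.01$, so $\tD_B<3\theta$. It is positive
when $(n+1)h<0.078$, and it is less than $-0.09h$ when $nh\ge0.091$. The
series of kicks therefore stops at some $n$ with $0.078-h\le nh\le0.092$.
Meanwhile $B$ has risen by at most $0.092^2<0.01$, so $B$ and $T$ have
remained in $(-2,-1)$. At step $k'+n$, we have $\tD_B\le\theta$ and
\[
0.077\le\dot B\le0.092 .
\]

From then on, as long as $\dot B\ge0.07$, \eqref{e:incr} shows that $\tD_B$
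decreases strictly. Summing~\eqref{e:incr} from step $k'$ also gives
$\tD_B\ge\theta-2(B-B^{k'})$. With~\eqref{e:range}, we obtain
\begin{equation}\label{e:force}
\theta-6<\tD_B<\theta
\end{equation}
at these later steps. In particular, there is no further kick. The velocity
of $B$ is constant until the first step $k''$ at which $T_B\ge-1$. We have
$-1-0.1h<B^{k''}<-1$ and $(k''-k')h\le0.092+0.88/0.077<11.6$.

\smallskip
\emph{Passage through zero.}
For $k''\le k<k^*$, let $\varphi_k=(B^{k+1}-T_B^k)/h^2$, so that
$\dot B^{k+1}=\dot B^k+h\varphi_k$. We add $\dot B\ge0.07$ to the induction
hypothesis. By~\eqref{e:force}, $u-6u/\theta<F<u$. Since $|T|\le1+2h$,
\eqref{e:update} gives $|B^{k+1}-T|\le4u$, that is, $|\varphi_k|\le2$.

Call step $k$ \emph{regular} if $B^k$ is at distance more than $4h$ from
$0$ and from all the numbers $\pm2^e$, $e\in\Z$. In that case, $B^{k-1}$,
$B^k$, $T$, and $T+u$ have the same sign and the same $\ufp$, which is at
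most $\frac12$. The spacing of the floating-point numbers there divides
$u$. So both $T$ and $T+u$ are floating-point numbers. As $B^{k+1}$ is a
floating-point number nearest to $T+F$, we get
$T+u-2(u-F)\le B^{k+1}\le T+u$. Hence
\[
0.452<\tfrac12-\tfrac6\theta\le\varphi_k\le\tfrac12
\qquad\text{at regular steps.}
\]
At an irregular step, $B^k$ lies in $[-5h,5h]$, or within $4h$ of some
$\pm2^e$ with $h<2^e\le1$. These are at most $2\log_2(1/h)+3$ intervals of
length at most $10h$. As $B$ advances by at least $0.07h$ per step, the
total duration of the irregular steps is at most
\[
144\,\bigl(2\log_2(1/h)+3\bigr)\,h\le1.2\cdot10^{-4}.
\]
They lower the velocity by at most $2.4\cdot10^{-4}$ in all. This preserves
$\dot B\ge0.07$.

To bound the velocity from above, we sum the identities
\[
(\dot B^{l+1})^2-(\dot B^l)^2=\varphi_l\,(B^{l+1}-B^{l-1}),\qquad
k''\le l<k .
\]
The weights $B^{l+1}-B^{l-1}$ are positive and at most $3.1h$, so those of
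the irregular steps add up to at most $4\cdot10^{-4}$. The sum of all the
weights is $B^k+B^{k-1}-B^{k''}-B^{k''-1}$. It is at most $4+2h$, and it is
at least $4-2h$ if $B^k\ge1$. Therefore
\begin{align*}
(\dot B^k)^2&\le0.092^2+\tfrac12(4+2h)+1.5\cdot4\cdot10^{-4}<2.01,\\
(\dot B^k)^2&\ge0.452\,(4-2h)-2.5\cdot4\cdot10^{-4}>1.8
\qquad\text{if }B^k\ge1 .
\end{align*}
So $\dot B<1.42$, which completes the proof of~\eqref{e:vel}, and
$\dot B>1.34$ when $B$ reaches 1.

Each regular step raises the velocity by at least $0.452h$. Hence
$(k^*-k'')h\le3.2$. By~\eqref{e:contact}, throughout the phases that follow
step $k'$, we have $A\le147.4+(11.6+3.2)\cdot0.0888<149$. So $k^*$ is the
first step at which $B\ge1$, and we set $k_{j+1}=k^*$.

\smallskip
\emph{The next stage.}
At step $k'$, we have $A=D_B+2B+C\ge125.99-3.76+C$. In the first case of
(H3), this gives $A\ge139$, with $C=17$. In the second case,
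$\dot C\ge0.058\dot A$, so $C\ge8.5+0.058(A-\frac17)$. The two inequalities
give $A\ge138.7$ and $C\ge16.5$. Since $A$ and $C$ do not decrease, we have
at step $k_{j+1}$
\[
138\le A\le149,\qquad16.5\le C\le19.45,\qquad1\le B\le1.01,\qquad
1.34\le\dot B\le1.42 .
\]
Now $B/16$ satisfies (H1), the condition on $\tD$ coming
from~\eqref{e:force}. By~\eqref{e:vel}, $-C/16$ satisfies (H2), and $A/16$
satisfies the second case of (H3). Finally, the duration of the stage lies
between $(138-\frac17)/0.0888>1500$ and $149/0.0837<1790$.
\end{proof}

Lemmas~\ref{l:init} and~\ref{l:reversal} give the following result by
induction on $j$.

\begin{theorem}\label{t:periodic}
Assume~\eqref{e:theta}. For the program and for its ideal variant, there
are steps $k_1<k_2<\cdots$ such that, for all $j\ge1$,
\[
k_{j+1}\le1800\,j/h\qquad\text{and}\qquad q_{j-1}^{k_{j+1}}\ge138\cdot16^j .
\]
Moreover, $q_{-1}^k=272$ for all $k\le1500/h$.
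\end{theorem}

\subsection{The Finite String}

The execution $q$ does not satisfy the boundary conditions. It can be
reproduced for $k$ steps in the middle of a string with more than $2k$
intervals, since information travels by at most one point per step. But a
much shorter string is enough, because a point that absorbs the force
passes no information on.

\begin{lemma}\label{l:shield}
Assume~\eqref{e:theta}. Let $J\ge1$ be an integer, $\varepsilon$ a power of
two, and $I\subset[1..N-1]$ an interval with at least $14000\,J$ points.
Run the program on initial values such that
\[
\ul p_i^0=\varepsilon q_i^0\quad(i\in I),\qquad
|\ul p_i^0|\le2400\,\varepsilon\,32^{\dist(i,I)}\quad(i\notin I).
\]
Then, at step $k_{J+1}$, some computed value is at least
$138\cdot16^J\varepsilon$.
\end{lemma}

\begin{proof}
We count the steps before $k_1$ as part of stage 1. We cut each stage into
at most 2300 \emph{rounds} of duration at most $0.8$. In stage $j$, let
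$z=\ul p/(16^j\varepsilon)$ and $y=q/16^j$. By Lemmas~\ref{l:init}
and~\ref{l:reversal}, $|y|\le150$ and $|\dot y|\le1.5$.

We maintain the following invariant at the first step $k$ of each round.
There is an interval $K=[l..r]\subset I$ on which $z^k=y^k$ and
$z^{k-1}=y^{k-1}$, and
\begin{equation}\label{e:weights}
|z_i^k|\le150\rho_i,\qquad|\dot z_i^k|\le10\rho_i\qquad(0\le i\le N),
\qquad\text{where }\rho_i=32^{\dist(i,K)} .
\end{equation}
It holds at step 0 with $K=I$.

We first show that $|z_i|\le300\rho_i$ and $|\dot z_i|\le300\rho_i$ during
the round. Assume this at some step. One neighbor of $i$ has weight at most
$\rho_i$, and the other at most $32\rho_i$. Hence
$|D_i|\le35\cdot300\rho_i$ and $|F|\le84u\rho_i$. Since
$|T|\le300(1+h)\rho_i$, the update~\eqref{e:update} differs from $T$ by at
most $690u\rho_i$. It thus changes the velocity by at most $345h\rho_i$.
Over a duration $0.8$, this gives $|\dot z_i|\le286\rho_i$ and
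$|z_i|\le(150+8+112)\rho_i$, which proves the claim by induction.

Let $l'$ be the smallest index above $l$, and $r'$ the largest index below
$r$, that are congruent to $j-2$ modulo 3. At these two points, $y=\pm C$.
We claim that $z=y$ on $K'=[l'..r']$ during the round. Assume this up to
some step. Strictly inside $K'$, the next updates have the same operands in
both executions. At $l'$ and $r'$, they have the same $S$, with
$|S|\ge8.5$. The outer neighbor belongs to $K$, so in both executions
\[
|\tD|\le300+2\cdot19.45+150+1<4\theta\le\tfrac\theta2\ufp(S).
\]
Both updates therefore return $S$, and the claim follows.

When $K$ is replaced by $K'$, the weight of every point outside $K'$ is
multiplied by at least 32. As $300/32<10$, this restores~\eqref{e:weights}
outside $K'$. Inside $K'$, it holds because $z=y$. Passing to the next
stage divides $z$ and $y$ by 16, which preserves the invariant.

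Each round removes at most 6 points. After $J$ stages, at least $200J$
points remain. They contain a full period of $q$, and
Theorem~\ref{t:periodic} concludes.
\end{proof}

\section{Bounding Errors}\label{s:errors}

\subsection{Round-off Error}

We call an execution of $k$ steps \emph{admissible} if $N\ge2$ and
\[
a,\ul a\in(0,1],\qquad|\ul a-a|\le16u,\qquad\|\Delta^0\|_\infty\le28u,
\qquad\|p^l\|_\infty\le1\quad(0\le l\le k).
\]
In binary64, the two tolerances are those of~\cite{BCF13}, namely $2^{-49}$
and $14\cdot2^{-52}$. That paper bounds the continuous solution by 1. We
bound the discrete solution instead, to keep the method error out of the
statement. Let $W(k)$ be the supremum of
$\max_{l\le k}\|\Delta^l\|_\infty$ over all admissible executions.

\begin{theorem}\label{t:main}
For every precision of at least $53$ bits, with unbounded exponent range,
and for every $k\ge0$,
\[
\cosh\bigl(k\sqrt u/2000\bigr)-1\;\le\;W(k)\;\le\;
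\cosh\bigl(10(k+2)\sqrt u\bigr)-1 .
\]
This holds for the program and for its ideal variant. The lower bound is
reached with $a=\ul a=u/128$ and correctly rounded initial values.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Define the local errors by $\delta^0=\Delta^0$,
$\delta^1=\Delta^1-\Lambda\Delta^0$, and
$\delta^l=\Delta^l-\Lambda\Delta^{l-1}+\Delta^{l-2}$ for $l\ge2$. By
\cite[Theorem~1, Lemmas~1 and~2]{BCF13}, $\Delta$ is the space-time
convolution of the odd periodic extension of $\delta$ with a kernel
$\lambda$ such that $\lambda_i^l\ge0$ and $\sum_i\lambda_i^l=l+1$. (The
nonnegativity is credited there to Kauers and Pillwein, and rests on an
inequality of Askey and Gasper.) Hence
\begin{equation}\label{e:conv}
\|\Delta^n\|_\infty\le\sum_{l=0}^n(n-l+1)\,\|\delta^l\|_\infty .
\end{equation}

Let $X=1+\max_{n<l}\|\Delta^n\|_\infty$, which bounds the values computed
before step $l$. For $l\ge2$, we have $\delta^l=\fl(S+F)-(T+aD)$. Here
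$|S-T|\le3uX$, $|F-\ul aD|\le12uX$, and $|(\ul a-a)D|\le64uX$. As
$|T+aD|\le3X$, the last rounding contributes at most $4uX$. Thus
$\|\delta^l\|_\infty\le83uX$. In the same way,
$\delta^1=(\ul p^1-\frac12\Lambda\ul p^0)-\frac12\Lambda\Delta^0$ is
bounded by $40uX+28u$, and $\delta^0$ by $28u$.

Let $Y_n=\cosh(10(n+2)\sqrt u)$. Then $1=Y_{-2}\le Y_{-1}$ and
$Y_l-2Y_{l-1}+Y_{l-2}\ge100uY_{l-1}$. Summing twice, we get
\[
Y_n\ge1+\sum_{l=0}^n(n-l+1)\,100u\,Y_{l-1}.
\]
Comparing with~\eqref{e:conv} gives $1+\|\Delta^n\|_\infty\le Y_n$ by
induction on $n$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Take $a=\ul a=u/128$ and $N=4n$, where $n\ge k+6$ is a multiple of 3. Let
\[
\chi_i=\min\bigl(1,\;i/n,\;(N-i)/n\bigr),\qquad
p_i^0=2^{-10}\chi_i\,q_i^0,\qquad\ul p_i^0=\fl(p_i^0)\qquad(0\le i\le N).
\]

We first check that $|p|\le1$. For a function $f$ on $\Z/2N\Z$, let
$\|f\|_*$ be the sum of the moduli of its Fourier coefficients. This norm
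is submultiplicative. Extended by zero, $\chi$ is $1/n$ times the
convolution of the indicator functions of two intervals with $n$ and $3n$
points. The Cauchy--Schwarz inequality and Parseval's identity give
$\|\chi\|_*\le\sqrt3$. The sequence $q^0$ contains only the three
frequencies $\pm\pi/3$ and $\pi$, so the same argument gives
$\|q^0\|_*\le(272^2+1+18^2)^{1/2}<273$. The odd extension of $p^0$ thus has
norm at most $2\cdot2^{-10}\cdot273\sqrt3<1$. By~\eqref{e:mode},
$\|p^l\|_\infty\le1$ for all $l$.

At the six points $2n,\dots,2n+5$ and up to step $k$, both $p$ and $\ul p$
depend only on initial values where $\chi=1$. So $\ul p=2^{-10}q$ there. At
the point $2n+5$, which is congruent to $-1$ modulo 6, \eqref{e:mode} gives
\[
2^{10}p_{2n+5}^l=\tfrac{563}3\cos l\omega_1+\tfrac{253}3\cos l\omega_2,
\qquad\sin\tfrac{\omega_1}2=\tfrac{\sqrt a}2,\quad
\sin\tfrac{\omega_2}2=\sqrt a .
\]
If $l\sqrt u\le33$, then $q_{-1}^l=272$ by Theorem~\ref{t:periodic}, and
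$l\sqrt a\le l\omega_1\le\pi$. Therefore
\[
\Delta_{2n+5}^l\ge2^{-10}\cdot187\,(1-\cos l\omega_1)
\ge2^{-10}\cdot187\cdot\frac2{\pi^2}\,al^2\ge\frac{ul^2}{4000}.
\]

Put $s=k\sqrt u$. If $s\le33$, we get
$W(k)\ge s^2/4000\ge\cosh(s/2000)-1$. If $33\le s\le1273$, we take
$l=\lfloor33/\sqrt u\rfloor$ and get $W(k)\ge\frac14>\cosh(0.6365)-1$.
Finally, suppose that $1273j\le s\le1273(j+1)$ with $j\ge1$. Then
$k\ge1800j/h\ge k_{j+1}$, and Theorem~\ref{t:periodic} gives
\[
W(k)+1\ge2^{-10}\cdot138\cdot16^j\ge2\cdot16^{j-1}
\ge\cosh\bigl(0.6365\,(j+1)\bigr)\ge\cosh(s/2000).
\]
For the third inequality, note that $\cosh1.273<2$, and that the hyperbolic
cosine is multiplied by less than 2 when $j$ increases by one.
\end{proof}

Consequently, for any constant $M$, the bound $W(k)\le Mu(k+1)(k+2)$ fails
as soon as $k\sqrt u$ exceeds a threshold that depends only on $M$.

\subsection{Total Error}

For regular data, the total error is bounded in~\cite{BCF13} by
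$C_e(\Delta x^2+\Delta t^2)+C_\Delta/\Delta t^2$. This estimate inherits
the limit on the number of steps. It cannot be extended to all fine grids,
even if the last term is replaced by a higher power of $1/\Delta t$.

\begin{theorem}\label{t:total}
Consider the program in any precision of at least $53$ bits, with unbounded
exponent range. Let $c=1$, and let $a=\ul a$ satisfy~\eqref{e:theta}.
\begin{enumerate}
\item For every $N>14000$, there are initial values bounded by $1$ such
that some computed value is at least
$\frac14\,16^{\lfloor(N-1)/14000\rfloor}$ at a time $k\Delta t<0.01$.
\item There is an initial position $p_0$, bounded by $1$ and with a
$C^\infty$ odd periodic extension, with the following property. For $N=8^n$
with $n$ large, and correctly rounded initial values, some computed value
is at least $\exp(\gamma N^{2/3})$ at a time $k\Delta t<0.01$. Here
$\gamma>0$ is an absolute constant.
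\end{enumerate}
\end{theorem}

\begin{proof}
Whenever Lemma~\ref{l:shield} applies, we have $J\le N/14000$, so that
\[
k_{J+1}\Delta t\le\frac{1800J}h\cdot\frac{\sqrt a}N
\le\frac{1800}{14000\sqrt{2\theta}}<0.01 .
\]
For the first claim, we apply that lemma with $I=[1..N-1]$ and
$\varepsilon=2^{-9}$.

For the second, let $Q$ be a real trigonometric polynomial of period 6 with
$Q(i)=q_i^0$ and $|Q|\le273$. It exists because $\|q^0\|_*<273$. Let $\psi$
be a $C^\infty$ function with values in $[0,1]$, supported in $(1,2)$, and
equal to 1 on $[\frac54,\frac74]$. Put
\[
p_0(x)=\sum_{n\ge3}2^{-n^2}\,\psi(2^nx)\,Q(8^nx).
\]
The terms have disjoint supports, so $|p_0|\le1$. The derivative of order
$r$ of term $n$ is $O(2^{-n^2}8^{nr})$. Hence $p_0$ is $C^\infty$, and all
its derivatives vanish at 0 and 1.

For $N=8^n$, take $\varepsilon=2^{-n^2}$ and
$I=[5\cdot4^{n-1}..7\cdot4^{n-1}]$. The samples on $I$ are exactly
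$\varepsilon q_i^0$. The other rounded samples of term $n$ are bounded by
$273\varepsilon$. The supports of the other terms are at least $4^{n-1}$
points away from $I$, and $\varepsilon\,32^{4^{n-1}}\ge1$. So
Lemma~\ref{l:shield} applies with $J=\lfloor4^n/28000\rfloor$. It gives a
value at least $2^{-n^2}16^J$, and $4^n=N^{2/3}$.
\end{proof}

In the first case, the exact discrete solution is bounded by $\sqrt N$. In
the second, the continuous solution is bounded by 1, by d'Alembert's
formula.

\subsection{Overflow in Binary64}\label{s:overflow}

We now use the actual binary64 format, with its finite exponent range. The
test problem of~\cite[Section~3.3]{BCF13} has $c=1$ and the initial
position $\cos^5(4\pi(x-\frac12))$ on $[\frac38,\frac58]$, extended by
zero. We take $t_{\max}=1$. The contract allows the initialization function
to commit an absolute error of $14\cdot2^{-52}$. We give the program a
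64-bit time counter and let it store only the latest time levels, which
changes no floating-point operation.

\begin{theorem}\label{t:overflow}
Run the program in binary64 on this test problem, with $N=2^{24}$ and
$\Delta t=2^{-54}$. Suppose that the initialization returns $2^{-128}q_i^0$
instead of $0$ for $2^{20}\le i\le5\cdot2^{20}$, and correctly rounded
values elsewhere. Then an overflow occurs within $2^{45}$ steps, that is,
before time $2^{-9}$.
\end{theorem}

\begin{proof}
The program computes $\ul a=2^{-60}=u/128$ exactly. Consider the execution
with gradual underflow but with no upper limit on the exponents. It agrees
with the binary64 execution until the first overflow.

Underflow does not affect Section~\ref{s:unstable}. Sums are rounded as
before, because a sum that falls in the subnormal range is exact. Of the
product, we have used only that it is an odd function of \texttt{dp} and
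that~\eqref{e:Dtilde} holds, with bounds $X$ that are here at least
$2^{-128}$. An underflow changes $\tD$ by at most $2^{-1014}$, which the
slack in~\eqref{e:Dtilde} covers.

Take $I=[2^{20}..5\cdot2^{20}]$, $\varepsilon=2^{-128}$, and $J=287$. The
interval $I$ has more than $2^{22}>14000J$ points. The other nonzero
initial values are at most 1, and they are at least $2^{20}$ points away
from $I$. By Lemma~\ref{l:shield}, some value reaches
$138\cdot2^{1020}>2^{1024}$ at a step
$k\le1800\cdot287\cdot2^{26}<2^{45}$.
\end{proof}

The perturbation is smaller than $2^{-119}$, and the Courant number is
$2^{-30}$. Among the preconditions in~\cite[Appendix~A]{BCF13}, only
\texttt{nk <= 7598581} is violated.

One can also keep a correctly rounded initialization and move the
perturbation into the initial position. It suffices to add
$2^{-128}Q(Nx)$, multiplied by a smooth cutoff with values in $[0,1]$ that
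equals 1 on $[\frac1{16},\frac5{16}]$ and is supported in $(0,\frac38)$.
The proof is unchanged.

In the other direction, Theorem~\ref{t:main} gives $W(2^{32})<2^{700}$ for
$u=2^{-53}$, and the slack between 83 and 100 in its proof covers
underflow. So an admissible execution cannot overflow within the range of a
32-bit counter.

\section{Conclusion}

We have exhibited a round-to-nearest execution of the three-point scheme
that grows exponentially although the CFL condition holds. Its rate, of
order $\sqrt u$ per step, is the largest possible. This determines the
worst round-off error for every number of steps, up to the constant in the
exponent. It also shows that the limit on the number of steps
in~\cite{BCF13} reflects a property of the program. With the other
preconditions unchanged, some limit is needed both for a polynomial error
bound and for the absence of overflow.

The constants $1/2000$ and $10$ are far apart, and we have not tried to
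optimize them. Two more substantial questions remain open. The first is
whether exponential growth can occur at an ordinary Courant number, such as
$1/2$. Our mechanism needs forces of the order of one unit in the last
place between values of very different sizes, so it does not apply there. A
stronger lower bound on the Courant number might therefore replace the
limit on the number of steps. The second is whether the growth can last
forever on one fixed grid with fixed ends. Our construction uses a number
of grid points proportional to the logarithm of the amplification.

\begin{thebibliography}{9}

\bibitem{Bar26}
M.~F. Barad.
A wider state, not wider arithmetic, for single-precision time integration.
arXiv:2611.05365, 2026.

\bibitem{Bol09}
S.~Boldo.
Floats and ropes: a case study for formal numerical program verification.
In \emph{ICALP 2009}, LNCS 5556, pages 91--102. Springer, 2009.

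\bibitem{BCF13}
S.~Boldo, F.~Cl\'ement, J.-C. Filli\^atre, M.~Mayero, G.~Melquiond, and
P.~Weis.
Wave equation numerical resolution: a comprehensive mechanized proof of a C
program.
\emph{J. Automated Reasoning}, 50(4):423--456, 2013.
Numbering follows arXiv:1112.1795.

\bibitem{BCF14}
S.~Boldo, F.~Cl\'ement, J.-C. Filli\^atre, M.~Mayero, G.~Melquiond, and
P.~Weis.
Trusting computations: a mechanized proof from partial differential
equations to actual program.
\emph{Comput. Math. Appl.}, 68(3):325--352, 2014.

\bibitem{CG20}
M.~Croci and M.~B. Giles.
Effects of round-to-nearest and stochastic rounding in the numerical
solution of the heat equation in low precision.
arXiv:2010.16225, 2020.

\bibitem{JR13}
C.-P. Jeannerod and S.~M. Rump.
Improved error bounds for inner products in floating-point arithmetic.
\emph{SIAM J. Matrix Anal. Appl.}, 34(2):338--344, 2013.

\bibitem{Kan73}
T.~Kaneko.
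Limit-cycle oscillations in floating-point digital filters.
\emph{IEEE Trans. Audio Electroacoust.}, 21(2):100--106, 1973.

\bibitem{Low60}
A.~N. Lowan.
On the propagation of round-off errors in the numerical treatment of the
wave equation.
\emph{Math. Comp.}, 14:223--228, 1960.

\bibitem{Mez20}
M.~Mezzarobba.
Rounding error analysis of linear recurrences using generating series.
arXiv:2011.00827, 2020.

\end{thebibliography}

\end{document}
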